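# Tight Converse Bounds on f-Divergence based on the Accuracy Mismatch under All Class Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A small f-divergence between true and model distribution guarantees that the model classifies almost as well as the *Bayes* decision rule. For a single class prior, this implication cannot be reversed. This work asks what follows if a model for $K$ classes stays within $M$ of the *Bayes* accuracy under every reweighting of the class prior. It is shown that $M\log K$ then takes the role of a *Kullback-Leibler* distance. For $K\to\infty$ with $M\log K\le m$ and fixed $m>0$, the largest possible value of any bounded f-divergence between the class posteriors converges to its largest value at *Kullback-Leibler* distance at most $m$. The largest excess risk under other loss functions with values in $[0,1]$ is determined in the same limit. In particular, a model can be within $1/\log_2K$ of the *Bayes* accuracy for all priors and still almost always fail on a binary question that the true distribution almost always answers correctly. For finite $K$, a *Fano*-type inequality for the smoothed model and an order-optimal bound on the variational distance are proved.**

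## I. Introduction

The accuracy mismatch is the accuracy lost when a model replaces the true distribution in *Bayes* decision rule. Schlüter, Nussbaum-Thom, Beck, Alkhouli, and Ney [11] bounded it tightly in terms of any f-divergence. No bound holds in the opposite direction, since a model may be grossly wrong and still rank the correct class first.

However, class conditional models are rarely built for one prior only. An acoustic model, for example, is expected to work with whichever language model is supplied. This raises the question studied here: if a model is nearly *Bayes* optimal for *every* prior, how close must it be to the true distribution, and can it be trusted under other loss functions?

Sec. II introduces the worst-case mismatch over priors and reviews related results. Sec. III proves converse bounds, together with matching examples. Sec. IV evaluates them for the divergences considered in [11] and for general bounded losses.

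## II. Existing Bounds and Representations

Let $\mathcal C=\{1,\dots,K\}$ with $K\ge2$. Let $pr(x,c)$ and $q(x,c)$ be the true and the model joint density on an arbitrary observation space, with $pr(c)>0$, and with $q(x)>0$ wherever $pr(x)>0$. Logarithms are natural, and ties are resolved in favor of the smallest index.

A change of prior multiplies both distributions by the same weights $w\in(0,\infty)^K$. The model then decides for $c_w(x):=\arg\max_c w_c\,q(c|x)$, and its accuracy mismatch is

$$\Delta(w):=\frac{\int\big[\max_c w_c\,pr(x,c)-w_{c_w(x)}\,pr(x,c_w(x))\big]\,dx}{\sum_c w_c\,pr(c)} .$$

The quantity of interest is

$$M:=\sup_w\Delta(w).$$

If $q(c)=pr(c)$, this is the largest mismatch obtained by combining the true and the model class conditionals with a common prior.

The marginal $q(x)$ affects no decision, so a converse can only concern the posteriors. For convex $f$ with $f(1)=0$, define

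$$D_f(pr\|q):=\int pr(x)\sum_c q(c|x)\,f\Big(\frac{pr(c|x)}{q(c|x)}\Big)\,dx ,$$

with the usual limits at zero. This is the divergence of [11] for the model $pr(x)q(c|x)$. The same symbol is used for two probability vectors. The choices $f(u)=u\log u$ and $f(u)=|u-1|$ give the *Kullback-Leibler* distance $D_{\rm KL}$ and the variational distance $V$. A divergence is called *bounded* if both $f(0^+)$ and $f'(\infty):=\lim_{u\to\infty}f(u)/u$ are finite.

Sharpening bounds of Ney [8], it is shown in [11] that the mismatch $\Delta$ at the original prior satisfies $D_f\ge\frac12\big(f(1+\Delta)+f(1-\Delta)\big)$. In particular,

$$D_{\rm KL}\ge g(\Delta):=\tfrac12\big[(1+\Delta)\log(1+\Delta)+(1-\Delta)\log(1-\Delta)\big]. \tag{1}$$

Yang et al. [12], [13] refined Ineq. (1) for small *Bayes* error. All these results lead from divergence to mismatch.

For two classes, the opposite direction is well understood, because proper losses are mixtures of cost-weighted classification errors [10], [9]. Also for two classes, Hu and Wu [7] bound the squared calibration error by the largest regret over all bounded losses.

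For $K$ classes, the closest result is due to Brümmer [3, Sec. 7.4], see also [5]. He showed that cross-entropy is an integral of classification risks with error costs proportional to $1/t_c$, where $t$ is uniform on the simplex. Equivalently, the class weights are reciprocals of independent exponential variables. The choice of weights in Sec. III-B is based on this identity. However, these weights have infinite mean, so the identity yields no finite bound for any $M>0$.

Finally, Alhejji and Smith [1] proved a tight continuity bound of *Fano* type for the conditional entropy. It assumes a small variational distance, which a small $M$ does not imply uniformly in $K$.

## III. Converse Bounds based on the Mismatch under All Priors

Let $H\le\log K$ be the entropy of the prior $pr(c)$, and let $h$ be the binary entropy function.

**Theorem 1:** Let $M\le\mu$ with $0<\mu\le1$. Then the smoothed model

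$$\tilde q(c|x):=\frac{2q(c|x)+\mu\,pr(c)}{2+\mu}$$

satisfies

$$D_{\rm KL}(pr\|\tilde q)\le\mu\Big(H+\log\frac{14}{\mu}\Big). \tag{2}$$

Conversely, for all $K$ and $\mu$ there is a pair $(pr,q)$ with uniform priors and $M=\mu$ such that every posterior $\tilde q$ computed from the vector $q(\cdot|x)$ has

$$D_{\rm KL}(pr\|\tilde q)\ge h(\mu)+\mu\log(K-1).$$

For uniform priors, the two bounds differ by at most $\mu\log28$. Up to this term, *Fano*'s relation between error and equivocation thus carries over to the *excess* error and the *excess* cross-entropy.

The next theorem concerns the model itself, without smoothing. Define

$$U_f(m):=\sup\{D_f(a\|b):\ D_{\rm KL}(a\|b)\le m\},$$

where $a,b$ range over distributions on finite sets. Let $g^{-1}$ be the inverse of $g:[0,1]\to[0,\log2]$, extended by $g^{-1}(m):=1$ for $m>\log2$.

For a loss $\ell(d,c)\in[0,1]$ with finitely many decisions $d$, let $d_{pr}(x)$ and $d_q(x)$ minimize the expected loss under the true and the model posterior. The excess risk at the original prior is

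$$\Delta_\ell:=\mathbb E_{pr}\big[\ell(d_q(x),c)-\ell(d_{pr}(x),c)\big].$$

**Theorem 2:** Fix $m>0$, and let $\mathcal P_K$ be the set of all pairs $(pr,q)$ with $K$ classes and $M\log K\le m$. Then every bounded f-divergence satisfies

$$\lim_{K\to\infty}\ \sup_{\mathcal P_K}D_f(pr\|q)=U_f(m). \tag{3}$$

For an unbounded f-divergence, the supremum is infinite for every $K$. Moreover,

$$\lim_{K\to\infty}\ \sup_{\mathcal P_K}\ \sup_\ell\Delta_\ell=g^{-1}(m). \tag{4}$$

Both limits are approached with uniform true and model priors. In Eq. (4), it suffices to take the 0-1 loss for the parity of the class index.

**Theorem 3:** For every $K\ge2$,

$$V\le7\sqrt{M\log K}. \tag{5}$$

Conversely, for all $K\ge2$ and $0<\mu\le1$ there is a pair with uniform priors, $M\le\mu$, and $V\ge\frac14\min\{1,\sqrt{2\mu\log K}\}$.

*Proof:* The three theorems are proved together. Secs. III-A to III-C obtain upper bounds by averaging the mismatch over random, heavy-tailed class weights. In Sec. III-D, the same random variables are used as likelihoods, which hides a given pair $(a,b)$ from all priors at once. Sec. III-E repeats both steps with a lighter tail to obtain Theorem 3.

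### A. Averaging over Random Priors

Let $W_1,\dots,W_K$ be positive random weights with finite means. For nonnegative vectors $u$ and $v\ne0$, define $\hat c(v):=\arg\max_cW_cv_c$ and

$$R(u,v):=\mathbb E\Big[\max_cW_cu_c-W_{\hat c(v)}u_{\hat c(v)}\Big].$$

Multiplying $\Delta(W)\le M$ by the denominator of $\Delta(W)$ and taking expectations gives

$$\int pr(x)\,R\big(pr(\cdot|x),q(\cdot|x)\big)\,dx\le M\sum_c pr(c)\,\mathbb EW_c. \tag{6}$$

With $L_c(v):=\mathbb E\big[W_c\mathbf 1\{\hat c(v)\ne c\}\big]$, we have for $u\ne0$

$$R(u,v)=\sum_cu_c\big(L_c(v)-L_c(u)\big). \tag{7}$$

### B. Truncation of the Weights

Let $\xi_1,\dots,\xi_K$ be independent standard exponential variables. For numbers $\epsilon_c>0$ with sum $\epsilon$, set

$$W_c:=1/\max\{\xi_c,\epsilon_c\}.$$

For $t<1/\epsilon_c$, the probability $\mathbb P(W_c>t)=1-e^{-1/t}$ lies between $1/(t+1)$ and $1/(t+\frac12)$. Integration gives

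$$\log\Big(1+\frac1{\epsilon_c}\Big)\le\mathbb EW_c\le\log\Big(1+\frac2{\epsilon_c}\Big),\qquad\mathbb EW_c^2\le\frac2{\epsilon_c}. \tag{8}$$

We claim that every probability vector $v$ satisfies

$$-\log(v_c+\epsilon_c)-\epsilon\ \le\ L_c(v)\ \le\ -\log v_c. \tag{9}$$

If $v_c=0$, then $L_c(v)=\mathbb EW_c$, and Ineq. (8) suffices. So let $v_c>0$.

First, the truncation is removed from the competing classes. Define

$$L':=\mathbb E\Big[W_c\mathbf 1\big\{\max_{j\ne c}v_j/\xi_j\ge v_cW_c\big\}\Big].$$

Since $W_j\le1/\xi_j$, we have $L_c(v)\le L'$. Suppose that the event in $L'$ occurs although $\hat c(v)=c$. Then, almost surely, some $j\ne c$ has $v_j/\xi_j>v_cW_c\ge v_jW_j$. This forces $v_j>0$ and $W_j=1/\epsilon_j$. Summing over $j\ne c$ with $v_j>0$,

$$\begin{aligned}
L'-L_c(v)&\le\sum_j\mathbb E\Big[W_c\,\mathbf 1\Big\{W_c\ge\frac{v_j}{v_c\epsilon_j}\Big\}\,\mathbf 1\Big\{\xi_j<\frac{v_j}{v_cW_c}\Big\}\Big]\\
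&\le\sum_j\frac{v_j}{v_c}\,\mathbb P\Big(W_c\ge\frac{v_j}{v_c\epsilon_j}\Big)&&\text{(independence, }\mathbb P(\xi_j<t)\le t)\\
&\le\epsilon&&(\mathbb P(W_c\ge t)\le1/t).
\end{aligned}$$

It remains to estimate $L'$. We have $\mathbb P(\max_{j\ne c}v_j/\xi_j<t)=e^{-(1-v_c)/t}$. With $Z:=1/W_c$ and $\rho:=1/v_c-1$, this gives

$$L'=\mathbb E\,\frac{1-e^{-\rho Z}}{Z}=\int_0^\rho\mathbb Ee^{-tZ}\,dt .$$

From $Z\ge\xi_c$ follows $\mathbb Ee^{-tZ}\le1/(1+t)$, and hence $L'\le-\log v_c$. In the other direction,

$$\mathbb Ee^{-tZ}=e^{-(1+t)\epsilon_c}\Big(e^{\epsilon_c}-1+\frac1{1+t}\Big)\ge e^{-(1+t)\epsilon_c}\Big(\epsilon_c+\frac1{1+t}\Big).$$

Let $\zeta$ have density $ye^{-y}$ on $y>0$, so that $\mathbb P(\zeta>y)=(1+y)e^{-y}$ and $\mathbb E[1/\zeta]=1$. Substituting $y=(1+t)\epsilon_c$,

$$\begin{aligned}
L'&\ge\int_{\epsilon_c}^{\epsilon_c/v_c}\mathbb P(\zeta>y)\,\frac{dy}y\\
&\ge-\log v_c-\int_0^{\epsilon_c/v_c}\mathbb P(\zeta\le y)\,\frac{dy}y\\
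&\ge-\log v_c-\mathbb E\log\Big(1+\frac{\epsilon_c}{v_c\zeta}\Big)\\
&\ge-\log(v_c+\epsilon_c)\qquad\text{(\textit{Jensen}'s inequality).}
\end{aligned}$$

This proves Ineq. (9). Now insert it into Eq. (7), and use $u_c\log(1+\epsilon_c/u_c)\le\epsilon_c$ for the upper bound. For all probability vectors $u,v$, we obtain

$$\sum_cu_c\log\frac{u_c}{v_c+\epsilon_c}-\epsilon\ \le\ R(u,v)\ \le\ D_{\rm KL}(u\|v)+2\epsilon. \tag{10}$$

### C. Upper Bounds for Divergence and Excess Risk

Choose $\epsilon_c=\mu\,pr(c)/2$. Then $\epsilon=\mu/2$ and $q(c|x)+\epsilon_c=(1+\epsilon)\tilde q(c|x)$. Ineqs. (6), (8), and (10) give

$$\begin{aligned}
D_{\rm KL}(pr\|\tilde q)&\le\mu\sum_cpr(c)\log\Big(1+\frac4{\mu\,pr(c)}\Big)+\epsilon+\log(1+\epsilon)\\
&\le\mu\Big(H+\log\frac5\mu\Big)+\mu .
\end{aligned}$$

Since $5e<14$, Ineq. (2) follows.

For Theorem 2, take $\mu=m/\log K$, which is at most $1$ for large $K$. On $\mathcal P_K$ we then have

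$$D_{\rm KL}(pr\|\tilde q)\le m_K:=\mu\log(14K/\mu),\qquad m_K\to m.$$

Let $D_f$ be bounded. The function $U_f$ is finite and nondecreasing. It is also concave, because mixing two pairs on disjoint alphabets mixes both divergences linearly. Hence it is continuous at $m>0$, and *Jensen*'s inequality over $x$ gives $D_f(pr\|\tilde q)\le U_f(m_K)$.

To remove the smoothing, note that $\varphi(p,t):=tf(p/t)$ extends to a continuous function on $[0,\infty)^2$ that is homogeneous of degree one. For each $\eta>0$, there is therefore a constant $C_\eta$ with

$$|\varphi(p,t)-\varphi(p,t')|\le\eta\,(p+t+t')+C_\eta|t-t'|.$$

Indeed, one may assume $p+t+t'=1$ and apply uniform continuity. Since $\sum_c|q(c|x)-\tilde q(c|x)|\le\mu$,

$$D_f(pr\|q)\le U_f(m_K)+3\eta+C_\eta\,\mu .$$

Letting $K\to\infty$ and then $\eta\to0$ proves the upper bound in Eq. (3).

For the excess risk, let $G(x,c):=\ell(d_q(x),c)-\ell(d_{pr}(x),c)\in[-1,1]$. Its mean is $\Delta_\ell$ under $pr$. Its mean is at most $0$ under $pr(x)q(c|x)$, and thus at most $\mu$ under $pr(x)\tilde q(c|x)$. For $\theta\ge0$, convexity gives $e^{\theta G}\le\cosh\theta+G\sinh\theta$. The *Donsker-Varadhan* inequality $\mathbb E_P F\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^F$ then yields

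$$\theta\Delta_\ell-\log\cosh\theta\le D_{\rm KL}(pr\|\tilde q)+\log(1+\mu).$$

The supremum of the left side over $\theta\ge0$ is $g(\Delta_\ell)$. So whenever $M\le\mu$ and $0<\mu\le1$,

$$g(\Delta_\ell)\le\mu\Big(H+1+\log\frac{14}\mu\Big). \tag{11}$$

With $\mu=m/\log K$, this proves the upper bound in Eq. (4).

### D. Construction of Extremal Distributions

For Theorem 1, let the class be uniform. Let $y$ equal the class with probability $1-\mu$, and be uniform on the other classes otherwise. The observation consists of both the class and $y$, and the model is $q(x,c)=pr(x)\mathbf 1\{c=y\}$. Then $\Delta(w)=\mu$ for all $w$.

The true posterior is deterministic, while any posterior computed from $q(\cdot|x)$ depends on $y$ only. Their *Kullback-Leibler* distance is thus at least the entropy of the class given $y$, which is $h(\mu)+\mu\log(K-1)$. This completes Theorem 1. The same pair has $D_f(pr\|q)=\mu\,(f(0^+)+f'(\infty))$, which settles the unbounded case of Theorem 2.

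For the remaining lower bounds, fix distributions $a,b$ on $\mathbb Z_n$ with all $b_j>0$. Let $z$ be uniform on $\mathbb Z_n$. Independently, let $Y_1,\dots,Y_K$ be i.i.d. positive variables with finite mean $s$. Denote the law of $x=(z,Y_1,\dots,Y_K)$ by $\nu$. Take uniform priors and the following class conditional densities with respect to $\nu$:

$$pr(x|c)=n\,a_{z+c}\,\frac{Y_c}s,\qquad q(x|c)=n\,b_{z+c}\,\frac{Y_c}s. \tag{12}$$

Given weights $w$, normalized to sum $1$, put $u_c=nw_ca_{z+c}$ and $v_c=nw_cb_{z+c}$. The definition of the mismatch then reads

$$\Delta(w)=\frac1s\,\mathbb E_z\,R(u,v), \tag{13}$$

where $R$ is formed with $Y$ in place of $W$.

Now let $K\ge3$, and let $Y_c$ be distributed as in Sec. III-B with $\epsilon_c=1/(K\log K)$. Then $\epsilon=1/\log K$, and Ineq. (8) gives $s\ge\log K$ and $\mathbb EY_c^2\le2K\log K$.

*The mismatch is small for all priors.* Write $|u|=\sum_cu_c$. By homogeneity and Ineq. (10), for $u\neq0$,

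$$\begin{aligned}
R(u,v)&\le\sum_cu_c\log\frac{u_c}{v_c}+|u|\log\frac{|v|}{|u|}+2\epsilon|u|\\
&\le\sum_cu_c\log\frac{u_c}{v_c}+|v|-|u|+2\epsilon|u| .
\end{aligned}$$

The last bound also holds for $u=0$. Averaged over $z$, the sum equals $D_{\rm KL}(a\|b)$, and both $|u|$ and $|v|$ have mean $1$. Since $w$ was arbitrary,

$$M\log K\le D_{\rm KL}(a\|b)+\frac2{\log K}. \tag{14}$$

*The posteriors retain the pair $(a,b)$.* Define

$$S_j:=\frac n{Ks}\sum_{c:\ z+c\equiv j}Y_c .$$

Under $\nu$ and given $z$, the mean of $S_j$ is within $n/K$ of $1$, and its variance is at most $2n^2/\log K$. Hence $S_j\to1$ in $L^2(\nu)$ as $K\to\infty$. The density $pr(x)=\sum_ja_jS_j$ then tends to $1$ in $L^1(\nu)$, so $S_j\to1$ in probability under $pr$ as well.

The true and the model posterior of $J:=z+c\bmod n$ therefore satisfy

$$\frac{a_jS_j}{\sum_ia_iS_i}\to a_j,\qquad\frac{b_jS_j}{\sum_ib_iS_i}\to b_j \tag{15}$$

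in probability. Merging classes does not increase an f-divergence, cf. [11, Ineq. (8)]. For bounded $D_f$, continuity and bounded convergence give

$$\liminf_{K\to\infty}D_f(pr\|q)\ge D_f(a\|b).$$

Any pair with $D_{\rm KL}(a\|b)<m$ may be used here, after discarding symbols with $b_j=0$. By Ineq. (14), the resulting problem lies in $\mathcal P_K$ for large $K$. Continuity of $U_f$ at $m$ completes the proof of Eq. (3).

For Eq. (4), let $0<\delta<g^{-1}(m)$, and insert the extremal pair of [11]:

$$a=\Big(\frac{1+\delta}2,\frac{1-\delta}2\Big),\qquad b=\Big(\frac12-\eta,\frac12+\eta\Big).$$

As $\eta\to0^+$, $D_{\rm KL}(a\|b)$ tends to $g(\delta)<m$. Fix $\eta>0$ with $D_{\rm KL}(a\|b)<m$. Since $z$ is observed, deciding on the parity of $c$ is equivalent to deciding on $J$. By Eq. (15), with probability tending to one, *Bayes* rule chooses $J=0$ and the model chooses $J=1$. Thus $\Delta_\ell\to\delta$, which completes Theorem 2.

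### E. Bounds for the Variational Distance

Let $\alpha:=1+1/(2\log K)\in(1,1.73)$, and let $\|\cdot\|$ denote the $\alpha$-norm. The weights

$$W_c:=\xi_c^{-1/\alpha}/\Gamma(1-1/\alpha)$$

have mean $1$. The minimum of $\xi_c/v_c^\alpha$ over $c$ is exponential with rate $\|v\|^\alpha$. It is independent of the minimizing class $\hat c(v)$, which equals $c$ with probability $(v_c/\|v\|)^\alpha$. Hence $\mathbb E[W_c\mathbf 1\{\hat c(v)=c\}]=(v_c/\|v\|)^{\alpha-1}$, and

$$R(u,v)=\|u\|-\big\langle u,\nabla\|v\|\big\rangle. \tag{16}$$

We use the uniform convexity inequality of Ball, Carlen, and Lieb [2] in its differential form. For $1<\alpha\le2$ and $y\ne0$, it states

$$\|u\|^2\ge\|y\|^2+2\|y\|\,\big\langle u-y,\nabla\|y\|\big\rangle+(\alpha-1)\|u-y\|^2 .$$

For probability vectors $u,v$, take $y=tv$ with $t=\|u\|/\|v\|$. Then

$$\begin{aligned}
R(u,v)&\ge\frac{\alpha-1}2\,\|u-tv\|^2&&(\|u\|\le1)\\
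&\ge\frac{\alpha-1}{2e}\,\|u-tv\|_1^2&&\text{(\textit{Hölder}, }K^{2(1-1/\alpha)}\le e)\\
&\ge\frac{\|u-v\|_1^2}{16e\log K}&&(|1-t|\le\|u-tv\|_1).
\end{aligned}$$

Ineq. (6) and *Jensen*'s inequality give $V^2\le16e\,M\log K$, which implies Ineq. (5).

For the lower bound, use Eq. (12) with $Y$ distributed as the present $W$. Take $n=2$, $a=(\frac{1+\delta}2,\frac{1-\delta}2)$, and $b=(\frac12,\frac12)$, where $\delta:=\min\{1,\sqrt{2\mu\log K}\}$.

In Eq. (13) we now have $s=1$, $v=w$, and $u_c=w_cr_c$, where each $r_c$ is uniform on $\{1-\delta,1+\delta\}$. From $r^{\alpha-1}\le1+(\alpha-1)(r-1)$ follows $\mathbb Er_c^\alpha\le1+(\alpha-1)\delta^2$. By Eq. (16), $\mathbb E_zu=w$, and *Jensen*'s inequality,

$$\Delta(w)=\mathbb E_z\|u\|-\|w\|\le\|w\|\big((\mathbb Er_1^\alpha)^{1/\alpha}-1\big)\le(\alpha-1)\delta^2\le\mu .$$

To estimate $V$, draw $(x,c)$ from $pr$, and then $c'$ from $q(\cdot|x)$, which depends on $Y$ only. The sign $(-1)^{z+c}$ has mean $\delta$ and is independent of $(c,Y,c')$. Therefore

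$$V\ge\mathbb E(-1)^{z+c}-\mathbb E(-1)^{z+c'}=2\delta\,\mathbb P(c-c'\text{ is odd}).$$

By symmetry, given $c\ne c'$, all ordered pairs of distinct classes are equally likely. At least half of them differ in parity. Finally,

$$\mathbb P(c'=c)\le\frac1K\,\mathbb E_\nu\max_jY_j=K^{1/\alpha-1}=e^{-1/(2\alpha)}<\frac34 .$$

Hence $V\ge\delta/4$. ■

## IV. Exemplary Converse Bounds

Eq. (3) reduces the limiting converse problem to the joint range of two f-divergences, which was characterized by Harremoës and Vajda [6]. Throughout this section, limits refer to $K\to\infty$ with $M\log K\le m$.

### A. Total Variational Distance

For $f(u)=|u-1|$, the function $U_f$ is the inverse of *Vajda*'s tight bound, which is parametrized in [4]. That curve was found in [11] not to be tight for the accuracy mismatch. In the converse direction, it is the exact limit. It satisfies $U_f(m)\le\sqrt{2m}$, with ratio tending to one as $m\to0$.

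### B. Hellinger

For $f(u)=(\sqrt u-1)^2$, *Jensen*'s inequality gives $\sum_j\sqrt{a_jb_j}\ge e^{-D_{\rm KL}(a\|b)/2}$. Equality holds for $a=(1,0)$ and $b=(e^{-m},1-e^{-m})$. The tight limiting bound is therefore

$$U_f(m)=2\big(1-e^{-m/2}\big).$$

### C. Kullback-Leibler, Reversed Kullback-Leibler, and Chi-Squared

These divergences are unbounded, so they can be infinite at any $M>0$. For the *Kullback-Leibler* distance, Theorem 1 shows that interpolation with the prior, with weight below $M/2$, restores a bound. This bound depends on the class set only through the entropy of the prior.

### D. General Loss Functions

The function $G$ of Sec. III-C shows that $\Delta_\ell\le V$. Together with Theorems 2 and 3, this gives an exact criterion. A guarantee $M\le\mu_K$ forces the excess risk to vanish, uniformly over all problems and all losses in $[0,1]$, if and only if $\mu_K\log K\to0$.

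The limit in Eq. (4) reaches $1$ exactly at $m=\log2$, that is, at mismatch $1/\log_2K$. At this level there are models whose accuracy mismatch vanishes uniformly over all priors, while their error rate on the parity of the class tends to one and the corresponding *Bayes* error tends to zero.

## V. Conclusion

The bounds of [11] admit a converse once the accuracy mismatch is controlled for all class priors. For bounded f-divergences between posteriors and for bounded losses, a budget on $M\log K$ has the same worst-case consequences as a budget on the *Kullback-Leibler* distance, in the limit of many classes. For finite $K$, the *Fano*-type bound for uniform priors is tight up to an additive multiple of $M$, and the variational bound is tight up to a constant factor in its nontrivial range. The exact curves for finite $K$ remain open.
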